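\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sensing Thresholds for Adaptive Safety of Rate-Limited Singularly Perturbed Systems at an Unknown Hopf Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety certificates for singularly perturbed systems usually assume that the fast dynamics are stable at every operating point and for every parameter value. We study when a controller can instead find the stability boundary online and remain safe. The plant is smooth, starts on its slow manifold, and runs over a finite horizon. Its input has a rate limit independent of the singular perturbation parameter $\eps$, its fast disturbance is at most $\eps^2$, and its state is measured with worst-case error $\eps^a$. The nominal reduced-order trajectory meets a Hopf boundary transversally. Given a safe backup law, a frequency bound, and an input direction that excites the critical mode, we construct a guard that follows the nominal trajectory up to the true boundary and maintains the slow and fast constraints. For $a>2/3$, it is deterministic and never crosses the boundary. For $1/2<a\le2/3$, it succeeds at any approach speed with probability tending to one. For $1/4<a\le1/2$, it does so if the ratio of approach speed to retreat speed is below $(4a-1)/(3-4a)$. All three exponents are sharp over causal randomized controllers if the bifurcation is subcritical and the parameters, while absent from the reduced-order model, shift the damping and frequency of the mode independently. With probability bounded away from zero, a nonconservative controller must then cross the boundary if $a<2/3$. It lets the fast state escape above an explicit speed ratio if $1/4<a<1/2$, and at every approach speed if $a<1/4$.
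\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontrol} barrier functions (CBFs) enforce state constraints by filtering a nominal input~\cite{ames}. Adaptive CBFs~\cite{taylor,lopez} and adaptive backup CBFs~\cite{das} extend this idea to unknown parameters. The purpose of adaptation is to operate close to the limits of the actual plant, which may be much wider than those of the worst plant in the uncertainty set.

For singularly perturbed systems, one would like to design the filter on the reduced-order model. Di Gregorio, Carnevale, and Notarstefano~\cite{dcn} lift a reduced-order CBF to the full system. Krishnamurthy and Khorrami~\cite{kk}, whose work is the starting point of this paper, treat unknown parameters, constraints on both slow and fast states, and an input whose rate is bounded independently of $\eps$. Both works obtain safety for all sufficiently small $\eps$, and both assume exponential stability of the boundary layer throughout the operating region. In~\cite{kk}, this stability is needed for every admissible parameter, and a bound on the estimation error is taken as given.

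These hypotheses leave out a basic safety problem. In flutter, compressor surge, and combustion instability, the danger is that the fast dynamics lose stability at an unknown operating point. That point depends on quantities such as damping and inertia, which often have no effect on equilibria and so do not appear in the reduced-order model. They can be learned only by exciting the fast mode. A rate-limited input excites this mode weakly, and it also cannot be withdrawn quickly once an oscillation is seen. We ask whether an adaptive controller can nevertheless use the whole stable range of the actual plant safely.

We answer this question for a transversal Hopf crossing, which is the generic way to lose stability while the fast Jacobian stays nonsingular. The plant starts on its slow manifold, the horizon is finite, and the fast disturbance is at most $\eps^2$. Let $\eps^a$ bound the sensor error and let $\lambda$ be the largest real part of a fast eigenvalue. At the crossing, the nominal law raises $\lambda$ at rate $\alpha$, a backup law lowers it at rate $\beta$, and the best admissible input lowers it at rate $\beta^\star$. Put
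\begin{equation}
\kappa(a)=\frac{4a-1}{3-4a}.
\end{equation}
There are four regimes.
\begin{itemize}
\item If $a>2/3$, the boundary can be reached safely at any speed, without being crossed.
\item If $1/2<a<2/3$, it can be reached safely at any speed, but an overshoot of $\lambda$ of order $\sqrt{\eps\log(1/\eps)}$ is unavoidable.
\item If $1/4<a<1/2$, there is also a speed limit. Safety is achievable if $\alpha<\kappa\beta$ and is not achievable if $\alpha>(\kappa+1)\beta^\star$.
\item If $a<1/4$, no positive approach speed is safe.
\end{itemize}
The positive statements (Theorem~\ref{thm:guard}) require a safe backup law, a frequency bound, and a known direction that excites the mode. For $a\le2/3$, they hold with probability tending to one. The negative statements (Theorem~\ref{thm:converse}) apply to every causal randomized controller that is not conservative. They require parameters that are absent from the reduced-order model and that shift the damping and frequency independently. The last two also require a subcritical bifurcation. The critical speed ratio is determined only to within an additive constant of one in general, and exactly for the class of controllers in Remark~\ref{rem:monitor}.

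Under these hypotheses, two conclusions follow for CBF design. For $1/4<a<2/3$, safe nonconservative control is possible, but every controller that achieves it enters the unstable region for some parameter values. No argument that relies on boundary-layer stability can therefore certify it. Also, a fixed sensor error falls in the last regime as $\eps\to0$, so sufficiently large time-scale separation makes such control impossible.

Several of the mechanisms used here are known. Delayed loss of stability at a Hopf point was analyzed by Neishtadt~\cite{neishtadt}. Its reduction by resonant forcing appears in~\cite{ber}, and the square-root-logarithmic delay under weak noise in~\cite{bg}. The closest work in motivation is that of Berglund~\cite{berglund}, who suppresses the delay so that instability can be detected in time, using model-based state feedback without a rate limit. Probing for impending instability was proposed in~\cite{ka}, and actuator limits in bifurcation control were studied in~\cite{wm}. Safe overshoots of a fold under prescribed forcing are characterized in~\cite{rks}. Limits of passive warning indicators are examined in~\cite{bh,ps}, and information constraints on safe adaptation are studied in a different setting in~\cite{sal}. To our knowledge, the three thresholds and the matching lower bounds over all controllers are new.

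\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} gives the model and a normal form. Section~\ref{sec:guard} constructs the guard. Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Structure and Preliminaries}
\label{sec:prelim}

\noindent{\bf System model:}
On a fixed interval $[0,T]$, consider
\begin{align}
\dot x&=f(x,z,u,\theta),\qquad \dot u=v,\quad |v|\le\overline U,\label{eq:slow}\\
\eps\dot z&=r(x,z,u,\theta)+d,\qquad |d|\le\eps^N,\label{eq:fast}\\
y&=(y_x,y_z)=(x,z)+n,\qquad |n|\le\nu:=\eps^a.\label{eq:output}
\end{align}
Here $x\in\mathbb R^{n_x}$, $z\in\mathbb R^{n_z}$, $u\in\mathbb R^m$, and $\theta$ is an unknown constant in an open set $\Theta$. The numbers $a\ge0$ and $N\ge2$ are fixed. The dynamics need not be affine in $u$. We write $p=(x,u)$.

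A \emph{controller} is any causal rule that generates $v$ from $y$ and $u$ and gives well-posed closed loops. It may use a random seed and unlimited memory. It may depend on $\eps$ and on all the data of the problem except $\theta$. The signals $n$ and $d$ are \emph{admissible} if they obey the stated bounds, are right-continuous, and depend only on $\theta$ and the past of the closed loop.

\begin{assumption}[Smooth slow manifold]\label{asm:smooth}
The functions $f$ and $r$ are $C^\infty$, and there is a $C^\infty$ function $\phi(p,\theta)$ with $r(x,\phi(p,\theta),u,\theta)=0$. The value $p(0)$ is given, and $z(0)=\phi(p(0),\theta)$.
\end{assumption}

\noindent{\bf Conventions:}
A prime denotes differentiation in the fast time $\tau=t/\eps$, and $L=\log(1/\eps)$. Positive constants $c$ and $C$ may change from line to line. These constants and all $O(\cdot)$ and $o(\cdot)$ terms, taken as $\eps\to0$, are uniform over admissible signals and over $\theta$ near the value considered. Differential inequalities hold almost everywhere.

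\noindent{\bf Reduced-order model:}
Let $\bar f(p,\theta)$ and $A(p,\theta)$ be the values of $f$ and $\partial_zr$ at $z=\phi$. Let $\lambda(p,\theta)$ be the largest real part of an eigenvalue of $A$. The reduced-order model is $\dot p=(\bar f,v)$, and the error $e=z-\phi$ satisfies
\begin{equation}
e'=Ae+O(|e|^2)-\eps\,\partial_p\phi\,\dot p+d.\label{eq:error}
\end{equation}
While $p$ stays in a compact set on which $\lambda<0$, the usual quadratic Lyapunov function~\cite[Ch.~9]{khalil} gives
\begin{equation}
|e(\tau)|\le C\big(|e(\tau_0)|+\eps\big),\qquad\tau\ge\tau_0,\label{eq:tikhonov}
\end{equation}
provided that $|e(\tau_0)|$ and $\eps$ are small.

\noindent{\bf Nominal trajectory and stability boundary:}
Let $v=k_0(p)$ be a locally Lipschitz nominal law with $|k_0|\le\overline U$, for instance a reduced-order CBF filter. Let $\bar p=(\bar x,\bar u)$ solve $\dot p=G_0:=(\bar f,k_0)$.

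\begin{assumption}[Transversal Hopf crossing at $\theta$]\label{asm:hopf}
There is $t_\theta\in(0,T)$ such that $\lambda(\bar p(t),\theta)<0$ for $t<t_\theta$. At $p_\theta=\bar p(t_\theta)$, the matrix $A$ has a simple pair of eigenvalues $\pm\ii\omega$ with $\omega>0$, its other eigenvalues have negative real parts, and $\alpha:=\partial_p\lambda\,G_0>0$.
\end{assumption}

A family of controllers indexed by $\eps$ is \emph{nonconservative at $\theta$} if $\max_{t\le t_\theta}|u(t)-\bar u(t)|\to0$ in probability, uniformly over admissible $n$ and $d$.

Near $(p_\theta,\theta)$, let $\mu=\lambda+\ii\omega$ be the critical eigenvalue. Let $V$ and $W$ be smooth right and left eigenvectors with $WV=1$, and put $B=-W\partial_p\phi$. The crossing is \emph{subcritical} if the first Lyapunov coefficient of the frozen fast dynamics is positive~\cite{kuz}.

\begin{lemma}[Normal form]\label{lem:nf}
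Under Assumptions~\ref{asm:smooth} and~\ref{asm:hopf}, there are a neighborhood $\cN$ of $p_\theta$, a number $\rho_0>0$, and a smooth complex coordinate $w=We+O(|e|^2)$ with the following property. Suppose that $e=O(\eps)$ at some time. Then, for any input and for as long as $p\in\cN$ and $|e|\le\rho_0$,
\begin{align}
e&=2\re(Vw)+O(|w|^2+\eps),\label{eq:ew}\\
w'&=\mu w+\gamma|w|^2w+\eps B\,(\bar f,v)\nonumber\\
&\quad+O(|w|^4+\eps|w|+\eps^2),\label{eq:nf}
\end{align}
where $\gamma$ is smooth in $(p,\theta)$. In the subcritical case there is $c_\star>0$ such that $\rho=|w|$ satisfies
\begin{equation}
\lambda\rho+c_\star\rho^3-C\eps\le\rho'\le\lambda\rho+C\rho^3+C\eps.\label{eq:rho}
\end{equation}
\end{lemma}
\begin{proof}
Freeze $(p,\theta)$ and split $e$ into critical and stable parts, with Hurwitz stable block $A_s$. None of $2\mu$, $\mu+\bar\mu$, $2\bar\mu$ is an eigenvalue of $A_s$. Hence a quadratic change of the stable coordinate removes from its equation all terms that are quadratic in the critical part. The Poincar\'e transformation of the critical coordinate~\cite[Secs.~3.5 and 5.4]{kuz} then gives
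\begin{align*}
w'&=\mu w+\gamma|w|^2w+O\big(|w|^4+|w_s|(|w|+|w_s|)\big),\\
w_s'&=A_sw_s+O\big(|w|^3+|w_s|(|w|+|w_s|)\big).
\end{align*}
At the crossing, $\re\gamma$ has the sign of the first Lyapunov coefficient. The coordinates are smooth in $(p,\theta)$. By~\eqref{eq:error}, the motion of $p$ and the disturbance add $\eps B(\bar f,v)+O(\eps|e|+\eps^2)$ to the first equation and $O(\eps)$ to the second.

For small $\cN$ and $\rho_0$, a Lyapunov norm gives $|w_s|'\le-c_0|w_s|+C(|w|^3+\eps)$ with $c_0>0$. Also,
\[
(|w|^3)'\ge-\tfrac{c_0}{4}|w|^3-C\rho_0^3|w_s|-C\eps .
\]
Put $Z=|w_s|-K|w|^3$. Taking $K$ large and then $\rho_0$ small, we obtain $Z'\le-\frac{c_0}{2}Z+C\eps$. Thus $|w_s|\le K|w|^3+O(\eps)$, which proves~\eqref{eq:ew} and~\eqref{eq:nf}. After a further reduction of $\cN$ and $\rho_0$, \eqref{eq:rho} follows from~\eqref{eq:nf}.
\end{proof}

\section{Joint Slow-Fast Safety by Probing}
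\label{sec:guard}

The constraints are $h_x(x)\ge0$ and $h_z(p,z)\ge0$, with $h_x$ and $h_z$ continuous. We assume that a controller which knew $t_\theta$ could meet them on the reduced-order model by switching to a backup law at that time.

\begin{assumption}[Backup law and probing direction]\label{asm:backup}
A locally Lipschitz law $k_1(p)$, a vector $v_p\in\mathbb R^m$, and a number $\Omega$ are known, with $|k_i|+|v_p|\le\overline U$ for $i=0,1$. With $G_1=(\bar f,k_1)$, the following hold at $p_\theta$:
\[
\omega<\Omega,\quad b:=-W\partial_u\phi\,v_p\ne0,\quad\beta:=-\partial_p\lambda\,G_1>0.
\]
The trajectory $p^{\rm id}$ that follows $G_0$ until $t_\theta$ and $G_1$ afterwards exists on $[0,T]$, and $\lambda<0$ along it for $t>t_\theta$. Along $p^{\rm id}$, with $z=\phi$, both $h_x$ and $h_z$ are positive.
\end{assumption}

Since $b=W\partial_ur\,v_p/\mu$, the condition $b\ne0$ says that the critical mode is controllable along $v_p$. The vector $v_p$ may be arbitrarily short.

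\noindent{\bf The guard:}
Let $1/4<a\le3/4$. A more accurate sensor is treated as having $a=3/4$. Put $h=\pi/\Omega$ and $\Delta(\tau)=y_z(\tau)-y_z(\tau-h)$, with $\Delta=0$ for $\tau<h$. The \emph{alarm time} $t_a$ is the first time at which $|\Delta|\ge3\nu$. The guard applies
\begin{equation}
v=k_i(y_x,u)+\psi\,v_p,\qquad|\psi|\le1,\label{eq:guard}
\end{equation}
with $i=0$ before the alarm and $i=1$ afterwards. The scalar signal $\psi$ is chosen as follows.
\begin{itemize}
\item \emph{Before the alarm, if $a>2/3$,} it is a repeated frequency sweep. With $P=\Omega\eps^{-2/3}$, set $\psi(jP+s)=(-1)^j\cos(\eps^{2/3}s^2/2)$ for $0\le s<P$.
\item \emph{Before the alarm, if $a\le2/3$,} set $\psi=\xi_j\sin\Omega\tau$ on the block $[2jh,2(j+1)h)$, where the $\xi_j$ are independent uniform signs.
\item \emph{On $[t_a,t_a+\eps^{1/3}]$, if $1/2<a\le2/3$,} it is a damping feedback. Put $\bar\nu=3\nu L^{2n_z}$ and list the $2n_z$ laws $\psi=\pm\Delta_j/\bar\nu$, where $\Delta_j$ is a component of $\Delta$. Use them in turn, leaving the $l$th law when $|\Delta|$ reaches $3\nu L^l$. This is a search in the spirit of~\cite{fb}.
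\item \emph{At all other times,} including after the list is exhausted, set $\psi=0$.
\end{itemize}
The guard uses no information about the fast dynamics beyond what is in $k_0$, $k_1$, $v_p$, and $\Omega$.

\begin{lemma}[Amplitude and alarm signal]\label{lem:alarm}
Let Assumptions~\ref{asm:smooth}--\ref{asm:backup} hold and apply~\eqref{eq:guard}. In Lemma~\ref{lem:nf}, replace $w$ by $w+\eps BG_i/\mu$ while $k_i$ is in use. Then
\begin{gather}
w'=\big(\mu+O(|w|^2+\eps)\big)w+\eps b\psi+O(\eps\nu),\label{eq:shift}\\
\big|\Delta-2\re[(1-\ee^{-\mu h})Vw]\big|\le2\nu+C(|w|^2+\eps).\label{eq:Delta}
\end{gather}
Moreover, $t_a\ge t_\theta-o(1)$. There is a fixed $t_+>t_\theta$ such that $|e|\le C\nu$ and $p-\bar p=o(1)$ up to time $\min\{t_a,t_+\}$.
\end{lemma}
\begin{proof}
The shift is $O(\eps)$, its fast-time derivative is $O(\eps^2)$, and $(\bar f,v)=G_i+(0,\psi v_p)+O(\nu)$. This gives~\eqref{eq:shift}. Integrating it yields $w(\tau-h)=\ee^{-\mu h}w(\tau)+O(|w(\tau)|^3+\eps)$, so~\eqref{eq:Delta} follows from~\eqref{eq:ew}. The real and imaginary parts of $V$ are linearly independent, and $0<\omega h<\pi$. Hence, for small $w$,
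\begin{equation}
c|w|-C\nu\le|\Delta|\le C|w|+2\nu+C\eps.\label{eq:compare}
\end{equation}
Away from the boundary, \eqref{eq:tikhonov} gives $e=O(\eps)$ and $|\Delta|<3\nu$. In $\cN$, \eqref{eq:compare} gives $|e|\le C\nu$ until the alarm. Finally, $\int_0^\tau\psi$ is $O(1)$ for the random probe, and it is $O(\eps^{-1/3})$ for the sweep because Fresnel integrals are bounded. Gronwall's inequality and continuation give the remaining claims.
\end{proof}

\begin{theorem}[Safety up to the true boundary]\label{thm:guard}
Let Assumptions~\ref{asm:smooth}--\ref{asm:backup} hold at $\theta$ and let $a>1/4$. If $a\le1/2$, suppose also that $\alpha<\kappa(a)\beta$. Then, for all small $\eps$ and all admissible $n$ and $d$, with probability at least $1-C\eps^c$ the guard achieves, for all $t\in[0,T]$,
\begin{gather*}
h_x>0,\qquad h_z>0,\qquad|p-p^{\rm id}|+|e|=o(1),\\
\lambda(p,\theta)\le C\sqrt{\eps L}.
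\end{gather*}
In particular, it is nonconservative at $\theta$. If $a>2/3$, these conclusions hold deterministically and $\lambda(p,\theta)<0$ throughout.
\end{theorem}

\begin{proof}
\emph{Step 1: Detection for $a>2/3$.}
Suppose that no alarm occurs before $\lambda$ first equals $-\eps^{1/3}$. On the preceding fast interval of length $2P$ we have $\lambda=O(\eps^{1/3})$ and $|w|\le C\nu$. This interval contains a full sweep. At some time $\tau_0$ in that sweep, the instantaneous frequency of $\psi$ equals $\omega_0=\omega(p(\tau_0),\theta)$.

Put $\eta=(a-2/3)/2$ and $S=\eps^{-1/3+\eta}$. For $0\le s\le S$, the time $\tau_0+s$ lies in the same sweep, $\mu=\ii\omega_0+O(\eps^{1/3})$, and $\psi=\cos(\omega_0s+\varphi)+O(\eps^{2\eta})$ for a constant $\varphi$. Since $\eps^{1/3}\nu=o(\eps)$, \eqref{eq:shift} gives
\[
(\ee^{-\ii\omega_0s}w)'=\eps b_0\ee^{-\ii\omega_0s}\cos(\omega_0s+\varphi)+o(\eps),
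\]
where $b_0$ is the value of $b$ at $\tau_0$. Integration yields $C\nu\ge c\eps S=c\eps^{2/3+\eta}$, which is false for small $\eps$. Hence $\lambda\le-\eps^{1/3}$ up to the alarm.

\emph{Step 2: Detection for $a\le2/3$.}
Fix $0<\eta<\min\{a-1/4,1/4\}$ and define $S$ by
\begin{equation}
\alpha\eps S^2/2=(3/4-a+2\eta)L.\label{eq:S}
\end{equation}
Let $\tau_0$ be the first block endpoint at which $\lambda\ge0$, assuming no earlier alarm, and condition on the past at $\tau_0$. We bound the probability that no alarm occurs by $\tau_0+S$. On that event $|w|\le C\nu$ and, for $0\le s\le S$,
\[
p(\tau_0+s)=p(\tau_0)+\eps sG_0(p(\tau_0))+O(\eps+\eps\nu s+\eps^2s^2).
\]
With the same error, $\mu=\mu_0+\eps\mu_1s$. The numbers $\mu_0$ and $\mu_1$ are determined at $\tau_0$, with $0\le\re\mu_0\le C\eps$ and $\re\mu_1=\alpha+o(1)$. Put $\Psi(s)=\mu_0s+\eps\mu_1s^2/2$ and
\[
\zeta=\ee^{-\Psi}w(\tau_0+\cdot),\qquad Y(s)=\eps b_0\int_0^s\ee^{-\Psi}\psi(\tau_0+\cdot),
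\]
where $Y$ is defined with the random probe whether or not an alarm occurs. By~\eqref{eq:shift}, $\zeta'=Y'+m_1\zeta+m_2$, where
\begin{align*}
\int_0^S|m_1|&\le C(\nu^2+\eps+\eps\nu S+\eps^2S^2)S\le\eps^\eta,\\
\int_0^S|m_2|&\le C\eps\int_0^\infty(\nu+\eps s)\ee^{-\alpha\eps s^2/3}ds\le\eps^{3/4+\eta}.
\end{align*}
By~\eqref{eq:S}, also $|\zeta(S)|\le\eps^{3/4+\eta}$. Integrating backwards from $S$ gives $\max|\zeta|\le C(\max|Y|+\eps^{3/4})$. Therefore
\begin{equation}
|\zeta(0)+Y(S)|\le C\eps^\eta\big(\max|Y|+\eps^{3/4}\big).\label{eq:cancel}
\end{equation}

Up to an error $O(\eps)$, $Y(s)$ is a partial sum of $\sum_j\xi_jY_j$. The $Y_j$ are determined at $\tau_0$, and $\sum|Y_j|^2\le C\eps^{3/2}$. By Kolmogorov's maximal inequality, $\max|Y|\le\eps^{3/4-\eta/2}$ except with probability $C\eps^\eta$. Then~\eqref{eq:cancel} places $Y(S)$ in a given disk of radius $C\eps^{3/4+\eta/2}$. Now
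\[
\int_0^{2h}\ee^{-\ii\omega s}\sin\Omega s\,ds=\frac{\Omega(1-\ee^{-2\ii\omega h})}{\Omega^2-\omega^2}\ne0,
\]
so the first $c\eps^{-1/2}$ coefficients satisfy $|Y_j|\ge c\eps$. For at least half of them the real part, or for at least half the imaginary part, has modulus at least $c\eps$.

Erd\H{o}s's form of the Littlewood--Offord lemma~\cite{erdos} states that a sum of $K$ real numbers of modulus at least one, with independent uniform signs, lies in a given open interval of length two with probability at most $K^{-1/2}$. Condition on the other signs and cover the projection of the disk by $C\eps^{-1/4+\eta/2}$ intervals of length $c\eps$. The probability of the disk is then at most $C\eps^{\eta/2}$. Thus, with probability at least $1-C\eps^{\eta/2}$, the alarm occurs by $\tau_0+S$, and up to the alarm
\begin{equation}
\lambda\le(\alpha+o(1))\eps S=O(\sqrt{\eps L}).\label{eq:over}
\end{equation}
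We work on this event from now on. In both steps, $t_a\to t_\theta$.

\emph{Step 3: Damping for $1/2<a\le2/3$.}
Put $k=\eps/\bar\nu$, so that $\sqrt{\eps L}=o(k)$ and $k\le\eps^{1/3}$. While the list is not exhausted, $|w|\le C\bar\nu$ by~\eqref{eq:compare}. The integral of $\Delta_j$ over any fast interval in this phase telescopes and is $o(1)$. Hence $\int\psi\,dt=o(k)$, and
\begin{equation}
\lambda\le\lambda(p(t_a),\theta)-(\beta-o(1))(t-t_a)+o(k).\label{eq:dampl}
\end{equation}
More precisely, the telescoped integral is $O(\bar\nu+t-t_a)$, so the last term can be replaced by $O(\eps)$. Thus $\lambda\le C\sqrt{\eps L}=o(k)$ in this phase.

Put $g_j=(1-\ee^{-\mu h})V_j$, and evaluate $g_j$, $b$, and $\omega$ at $p_\theta$. Under the law $\pm\Delta_j/\bar\nu$, \eqref{eq:shift} and~\eqref{eq:Delta} give
\[
w'=(\mu\pm kbg_j+o(k))w\pm kb\bar g_j\bar w+O(k\nu).
\]
The variable $\hat w=w\pm kb\bar g_j\bar w/(2\ii\omega)$ then satisfies
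\[
\hat w'=(\mu\pm kbg_j+o(k))\hat w+O(k\nu).
\]
No nonzero complex multiple of $V$ is purely imaginary, so some law in the list has $\pm\re(bg_j)<0$. Suppose that it is the $l$th law. If it is reached, then $|w|\le C\nu L^{l-1}$ at that time, and afterwards $|\hat w|'\le-ck|\hat w|+Ck\nu$. By~\eqref{eq:compare}, $|\Delta|$ stays below $3\nu L^l$. The list is therefore never exhausted. At the end of the phase, $|w|\le C\bar\nu$, and $\lambda<0$ by~\eqref{eq:dampl}.

\emph{Step 4: Recovery.}
Let $t_r$ be the time from which $\psi=0$, and let $\lambda_r$ be the value of $\lambda$ at that time. Then $|w(t_r)|\le C\nu_r$, with $\nu_r=\bar\nu$ after Step 3 and $\nu_r=\nu$ otherwise. Fix $0<\beta_0<\beta$. On a short fixed interval after $t_r$, and while $|w|^2\le\sqrt\eps/L$, we have $\dot\lambda\le-\beta_0$ and $|w|'\le(\lambda+\sqrt\eps)|w|+C\eps\nu$. Consequently
\begin{equation}
|w|\le C\nu_r\exp\frac{(\lambda_r+\sqrt\eps)_+^2}{2\beta_0\eps}.\label{eq:recover}
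\end{equation}
If $a>1/2$, then $\lambda_r<0$ and the right side is $O(\nu_r)$. If $a\le1/2$, then \eqref{eq:S} and~\eqref{eq:over} bound it by
\[
\eps^{\,a-(\alpha/\beta_0)(3/4-a+2\eta)-o(1)}.
\]
Since $\alpha<\kappa(a)\beta$, this exponent exceeds $1/4$ if $\eta$ is small and $\beta_0$ is close to $\beta$. In all cases the bound $|w|^2\le\sqrt\eps/L$ persists to the end of the short interval, where $\lambda\le-c$. From there on, \eqref{eq:tikhonov} applies. Gronwall's inequality gives $p-p^{\rm id}=o(1)$ on $[0,T]$. The constraints follow by continuity, and the bounds on $\lambda$ were obtained above.
\end{proof}

\begin{remark}
The exponents have simple origins. A frequency sweep produces amplitude $\eps^{2/3}$ while the mode is still stable. Forcing of size $\eps$ overcomes a growth rate $\sqrt\eps$ only below amplitude $\eps^{1/2}$. The cubic term exceeds that growth rate above amplitude $\eps^{1/4}$. A random probe seeds the mode at amplitude $\eps^{3/4}$, and $\kappa(a)$ is the ratio of the logarithmic distances from $\nu$ to $\eps^{1/4}$ and from $\eps^{3/4}$ to $\nu$.
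\end{remark}

\section{Limits for Arbitrary Controllers}
\label{sec:limits}

Throughout this section, Assumptions~\ref{asm:smooth} and~\ref{asm:hopf} hold at a value $\theta^\star$, with crossing time $t^\star$ and crossing point $p^\star$. Assumption~\ref{asm:backup} is not needed, and $w$ is the unshifted coordinate of Lemma~\ref{lem:nf}. We say that the fast state \emph{escapes} if $|e|$ reaches $\rho_0$. The best retreat rate at $(p^\star,\theta^\star)$ is
\[
\beta^\star=\overline U\,|\partial_u\lambda|-\partial_x\lambda\,\bar f .
\]

\begin{assumption}[Hidden parameters]\label{asm:hidden}
The functions $\phi$ and $\bar f$ do not depend on $\theta$. The map $\theta\mapsto\mu(p^\star,\theta)\in\mathbb C$ has real rank two at $\theta^\star$.
\end{assumption}

Every single plant with a Hopf crossing belongs to such a family, obtained by replacing $r$ with $(1+\theta_2)r+\theta_1(z-\phi)$. Under Assumption~\ref{asm:hidden}, $\bar p$ is independent of $\theta$, and Assumption~\ref{asm:hopf} holds near $\theta^\star$. There are values $\theta^\dagger$ arbitrarily close to $\theta^\star$ with $t_{\theta^\dagger}>t^\star$. Fix one, together with $t^\dagger\in(t^\star,t_{\theta^\dagger})$. We consider any family of controllers that is nonconservative at this single value $\theta^\dagger$, and we let $0<a<2/3$.

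\noindent{\bf The null run:}
Fix the random seed. Connect the controller to the reduced-order model with output $y^0=(x^0,\phi(p^0))$, and call the resulting trajectory $p^0=(x^0,u^0)$. It does not depend on $\theta$. Now apply the input $u^0$ to the true plant. The plant is \emph{exposed} at the first time that $|e|=\nu/2$.

\begin{lemma}[Masking]\label{lem:mask}
Up to exposure, and while $p^0$ stays in a fixed compact set on which $A$ is invertible,
\begin{equation}
|p(t)-p^0(t)|\le C\int_0^t|e|^2+C\eps.\label{eq:px}
\end{equation}
During this time, an admissible noise makes the actual closed loop apply $u^0$. Moreover, $\max_{t\le t^\dagger}|p^0-\bar p|\to0$ in probability.
\end{lemma}
\begin{proof}
By~\eqref{eq:error}, the variable $x-\eps\,\partial_zf\,A^{-1}e$, with $\partial_zf$ evaluated at $z=\phi$, has time derivative $\bar f(p)+O(|e|^2+\eps)$. Gronwall's inequality gives~\eqref{eq:px}. Hence $n=y^0-(x,z)$ has norm at most $\nu/2+C(\nu^2+\eps)\le\nu$. This noise is computed causally from the applied input, and it makes the controller see $y^0$. We set $n=0$ from exposure on.

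Take $\theta=\theta^\dagger$ and $d=0$. While $t\le t^\dagger$ and $|u^0-\bar u|$ is below a small fixed tolerance, \eqref{eq:tikhonov} gives $e=O(\eps)$, so there is no exposure. If $|u^0-\bar u|$ reaches the tolerance, then so does $|u-\bar u|$ in an admissible closed loop at $\theta^\dagger$. This has probability tending to zero.
\end{proof}

We use this noise from now on. We also discard a set of seeds of probability $o(1)$, so that $p^0-\bar p=o(1)$ uniformly on $[0,t^\dagger]$, and we fix one of the remaining seeds.

\noindent{\bf Averaging over parameters:}
Restrict $\theta$ to a two-dimensional surface through $\theta^\star$ on which
\[
\vartheta_1=-\lambda(p^\star,\theta),\qquad\vartheta_2=\omega(p^\star,\theta)-\omega(p^\star,\theta^\star)
\]
are coordinates. Fix a small $\eta>0$ and then a small $\ell>0$. Let $\Theta_0=\{|\vartheta_1|,|\vartheta_2|\le\ell\}$, and let $\Ex$ denote the uniform average over $\Theta_0$. Let $I\subset(0,t^\dagger)$ be the interval with center $t^\star$ and half-length $(1+\eta/2)\ell/\alpha$, and let $\tau_1$ be its left endpoint in fast time. Write $\mu^0=\lambda^0+\ii\omega^0$ for $\mu(p^0,\theta)$.

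By transversality, for every $\theta\in\Theta_0$ we have $\lambda^0\le-c$ before $I$ and $\lambda^0\ge c$ at the end of $I$, with $c$ depending on $\ell$ and $\eta$. In particular, $e=O(\eps)$ before $I$. For $t\in I$ we have $\partial\lambda^0/\partial\vartheta_1=-1+O(\ell)$. Fubini's theorem gives, for measurable $g\ge0$,
\begin{equation}
\Ex\int_Ig(\lambda^0)\,dt\le\frac{1+\eta}{\alpha}\int_{\mathbb R}g.\label{eq:fubini}
\end{equation}
Put $\Lambda=\sqrt\eps L$ and define the accumulated growth
\[
\cG(\tau)=\int_{\tau_1}^\tau(\lambda^0+\sqrt\eps)_+ .
\]
Let $\tau_D$ be the first time at which $\lambda^0=D$. For $0\le D=o(1)$, \eqref{eq:fubini} yields
\begin{equation}
\Ex\,\cG(\tau_D)\le\frac{(1+\eta)(D+\sqrt\eps)^2}{2\alpha\eps}.\label{eq:EG}
\end{equation}

The next lemma bounds what any rate-limited probe can achieve against an unknown frequency.

\begin{lemma}[No exposure without growth]\label{lem:probe}
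Let $1/4<a<2/3$. For all but a fraction $o(1)$ of $\theta\in\Theta_0$, there is no exposure up to any time $\tau\le\tau_\Lambda$ at which $\cG(\tau)\le(3/4-a-\eta)L$.
\end{lemma}
\begin{proof}
Define $q$ on $I$ by $q(\tau_1)=0$ and
\[
q'=(-|\lambda^0|-\sqrt\eps+\ii\omega^0)q+\eps B(p^0,\theta)\dot p^0 .
\]
We first show that, at each time,
\begin{equation}
\Ex|q(\tau)|^2\le C\eps^2L.\label{eq:q}
\end{equation}
Fix $\tau$ and use $(\lambda_0,\omega_0)=(\lambda^0(\tau),\omega^0(\tau))$ as coordinates for $\theta$, ranging over a rectangle that covers $\Theta_0$. Then $q(\tau)=\eps\int_0^{\tau-\tau_1}\ee^{\ii\omega_0s}K(s,\lambda_0,\omega_0)\,ds$, where
\[
K=(B\dot p^0)(\tau-s)\exp\int_{\tau-s}^\tau\big[-|\lambda^0|-\sqrt\eps+\ii(\omega^0-\omega_0)\big].
\]
The path $p^0$ is independent of $\theta$ and moves at speed $O(\eps)$ in fast time. Hence the integrand in the exponent is Lipschitz in $\omega_0$ with constant $C\eps s$. Also, $|\lambda^0(\tau-s)|\ge|\lambda_0|/2$ for $s\le c|\lambda_0|/\eps$. Since $(1+\eps s^2)^2\ee^{-\sqrt\eps s}$ is bounded,
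\begin{align*}
\int\big(|K|^2+|\partial_{\omega_0}K|^2\big)ds
&\le C\!\int_0^\infty\!\!\ee^{-\sqrt\eps s}\big(\ee^{-|\lambda_0|s}+\ee^{-c\lambda_0^2/\eps}\big)ds\\
&\le\frac{C}{|\lambda_0|+\sqrt\eps}.
\end{align*}
Set $Q(\omega_0,\omega_1)=\int\ee^{\ii\omega_0s}K(s,\lambda_0,\omega_1)\,ds$. The one-dimensional Sobolev inequality gives
\[
|Q(\omega_0,\omega_0)|^2\le C\int\big(|Q|^2+|\partial_{\omega_1}Q|^2\big)d\omega_1 .
\]
Integrating in $\omega_0$ and using Plancherel's theorem, we get $\int|q|^2d\omega_0\le C\eps^2/(|\lambda_0|+\sqrt\eps)$. Integration in $\lambda_0$ proves~\eqref{eq:q}.

With the maximum and the integral taken over $I$, put
\[
M=\max|q|,\qquad J=\int(|q|+\eps)\mathbf 1_{\{|\lambda^0|\le\Lambda\}}\,d\tau .
\]
Since $|q|'\le C\eps$, we have $M^3\le C\eps\int|q|^2d\tau$, so $\Ex M^3\le C\eps^2L$. At each time, the event $|\lambda^0|\le\Lambda$ has probability $O(\Lambda)$, so the Cauchy--Schwarz inequality gives $\Ex J\le C\eps^{1/4}L$. By Markov's inequality, outside a fraction $o(1)$ of $\Theta_0$,
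\begin{equation}
M\le\eps^{2/3}L,\qquad J\le\eps^{1/4}L^2.\label{eq:MJ}
\end{equation}

Up to exposure, $|w|^2+|p-p^0|\le C(\nu^2+\eps)=o(\sqrt\eps)$ by~\eqref{eq:px}. By~\eqref{eq:nf}, the difference $\chi=w-q$ starts at $O(\eps)$ and satisfies
\[
|\chi|'\le(\lambda^0+\sqrt\eps)|\chi|+2(\lambda^0_++\sqrt\eps)(|q|+\eps).
\]
Apply variation of constants up to a time $\tau$ as in the statement. The times $s$ with $|\lambda^0(s)|\le\Lambda$ contribute at most $4\Lambda J\ee^{\cG(\tau)}$. If $\lambda^0(s)<-\Lambda$, then $\lambda^0+\sqrt\eps\le-\Lambda/2$ for the next $c\Lambda/\eps$ units of fast time. The kernel from $s$ to $\tau$ is then at most $\ee^{-\Lambda(\tau-s)/2}+\ee^{\cG(\tau)-cL^2}$, so these times contribute $o(M+\eps)$. Using~\eqref{eq:MJ},
\[
|w|\le2M+C\ee^{\cG}(\eps+\Lambda J)\le2\eps^{2/3}L+C\eps^{a+\eta}L^3=o(\nu).
\]
By~\eqref{eq:ew}, exposure cannot occur.
\end{proof}

Put $\beta_1=\max\{\beta^\star,0\}+\eta$. If $\ell$ is small, then $\dot\lambda^0\ge-\beta_1$ on $I$. Likewise, $\dot\lambda\ge-\beta_1$ for every input while $p$ is within $O(\ell)$ of $p^\star$ and $e=o(1)$.

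\begin{lemma}[Points of no return]\label{lem:escape}
Let the crossing be subcritical and let $0<a<1/2$. Consider a time $\tau_0$ in $I$ that is no later than exposure.
\begin{enumerate}
\item[(a)] If $\rho\ge\eps^{1/4}L$ and $\lambda\ge-c_\star\rho^2/4$ at $\tau_0$, then the fast state escapes for every subsequent input.
\item[(b)] The same holds if $a>1/4$, exposure occurs at $\tau_0$, and $\lambda^0(\tau_0)\ge D_1$, where $D_1=\sqrt{2\beta_1(a-1/4+\eta)\eps L}$.
\item[(c)] If $\lambda\ge\Lambda$ and $\lambda^0=o(1)$ at $\tau_0$, then the fast state escapes for at least one of two disturbances: $d=0$, or a pulse $d=\eps^N\re V/|\re V|$ of short fixed fast duration starting at $\tau_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every interval below has length $o(1)$ in slow time, so Lemma~\ref{lem:nf} applies until escape.

(a) Let $\rho_1=\rho(\tau_0)$. Over fast time $4/(c_\star\rho_1^2)$, $\lambda$ changes by $O(\eps/\rho_1^2)=o(\rho_1^2)$. Also $\eps=o(\rho_1^3)$. Thus~\eqref{eq:rho} gives $\rho'\ge c_\star\rho^3/4$. The comparison solution blows up after time $2/(c_\star\rho_1^2)$, so escape occurs. This argument is equally valid after exposure.

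(b) At exposure, $\rho\ge c\nu$ and $\sqrt\eps=o(\nu)$. While $\rho<\eps^{1/4}L$ and $0\le s\le(D_1-2\sqrt\eps)/(\beta_1\eps)$, \eqref{eq:rho} gives
\[
\rho'\ge(\lambda-\sqrt\eps)\rho\ge(D_1-2\sqrt\eps-\beta_1\eps s)\rho
\]
at time $\tau_0+s$. Integration over the whole interval would give $\rho\ge\eps^{1/4-\eta+o(1)}$. Hence $\rho$ reaches $\eps^{1/4}L$ while $\lambda\ge0$, and the argument of (a) applies.

(c) Put $S=\sqrt{L/\eps}$. Then $\Lambda S=L^{3/2}$, and $\lambda\ge\Lambda/2$ on $[\tau_0,\tau_0+2S]$ for every input. Suppose that $|e|\ge\sqrt\eps$ at some time in $[\tau_0,\tau_0+S]$. From then on, \eqref{eq:rho} gives $\rho'\ge\Lambda\rho/4$, and escape follows by $\tau_0+2S$.

It remains to exclude that $|e|<\sqrt\eps$ on $[\tau_0,\tau_0+S]$ for both disturbances. In that case neither solution is exposed, so both receive the input $u^0$. By~\eqref{eq:error}, their difference satisfies
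\begin{align*}
\delta x'&=O(\eps)(|\delta x|+|\delta e|),\\
\delta e'&=A\,\delta e+O(\sqrt\eps)(|\delta x|+|\delta e|)+\delta d .
\end{align*}
Let $\delta e_s$ be the linear stable coordinate of $\delta e$, measured in the Lyapunov norm, and put $Z=|W\delta e|-|\delta e_s|-|\delta x|$. The pulse has no stable component and $W\re V=1/2$, so $Z\ge c\eps^N$ when it ends. Afterwards, while $Z\ge0$,
\[
Z'\ge(\lambda-C\sqrt\eps)|W\delta e|\ge\Lambda Z/4 .
\]
Thus $Z(\tau_0+S)\ge c\eps^N\exp(cL^{3/2})\to\infty$, a contradiction.
\end{proof}

\begin{theorem}[Sharpness of the thresholds]\label{thm:converse}
Let Assumptions~\ref{asm:smooth}, \ref{asm:hopf}, and~\ref{asm:hidden} hold at $\theta^\star$, and fix $\theta^\dagger$ as above. In each case below there are a two-dimensional box $\Theta_0\ni\theta^\star$ and a constant $c>0$ with the following property. Take any family of controllers that is nonconservative at $\theta^\dagger$, and draw $\theta$ uniformly from $\Theta_0$. For all small $\eps$, there are admissible $n$ and $d$ for which the stated event has probability at least $c$.
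\begin{enumerate}
\item[(i)] If $a<2/3$, then $\lambda(p(t),\theta)\ge c\sqrt{\eps L}$ at some time.
\item[(ii)] If the crossing is subcritical, $1/4<a<1/2$, and $\alpha>(\kappa(a)+1)\beta^\star$, then the fast state escapes.
\item[(iii)] If the crossing is subcritical and $a<1/4$, then the fast state escapes.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound from below the fraction of parameters for each retained seed. Smaller noise is always admissible, so we may assume $a>1/4$ in (i) and $a>0$ in (iii). We take $d=0$ except when Lemma~\ref{lem:escape}(c) is invoked. It is invoked at a hitting time of $\lambda^0$, so both disturbance strategies are admissible. One of them achieves at least half of the total probability.

(i) Take $D=c_0\sqrt{\eps L}$. By~\eqref{eq:EG} and Markov's inequality, $\cG(\tau_D)\le(3/4-a-\eta)L$ outside a fraction $Cc_0^2+o(1)$ of $\Theta_0$. Choose $c_0$ small. By Lemma~\ref{lem:probe}, at least half of the parameters are unexposed at $\tau_D$. For these, \eqref{eq:px} gives $\lambda\ge D-o(\sqrt\eps)$.

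(ii) Put $D_2=D_1+\sqrt\eps$. By~\eqref{eq:EG} and Lemma~\ref{lem:probe}, the fraction exposed by time $\tau_{D_2}$ is at most
\begin{equation}
(1+\eta)\frac{\beta_1}{\alpha}\cdot\frac{a-1/4+\eta}{3/4-a-\eta}+o(1).\label{eq:first}
\end{equation}
If $\lambda^0$ returns from $D_2$ to $D_1$ within $I$, it spends slow time at least $\sqrt\eps/\beta_1$ in $[D_1,D_2]$. By~\eqref{eq:fubini}, the fraction for which this happens is at most
\begin{equation}
(1+\eta)\beta_1/\alpha.\label{eq:second}
\end{equation}
For small $\eta$, the hypothesis keeps the sum of~\eqref{eq:first} and~\eqref{eq:second} below one by a fixed amount. Take any remaining parameter. If exposure occurs by $\tau_{2\Lambda}$, then it occurs with $\lambda^0\ge D_1$, and Lemma~\ref{lem:escape}(b) applies. Otherwise Lemma~\ref{lem:escape}(c) applies at $\tau_{2\Lambda}$.

(iii) The constants $c_1$ and $C_1$ below, and those in the counting argument, do not depend on $\ell$. By~\eqref{eq:px}, up to exposure we have $|\lambda-\lambda^0|\le\Lambda_1/2$, where $\Lambda_1=C_1\ell\nu^2$. Since $a<1/4$, we have $\Lambda=o(\Lambda_1)$. If there is no exposure by $\tau_{\Lambda_1}$, then Lemma~\ref{lem:escape}(c) applies at that time. At exposure $\rho\ge c\nu$. Hence there is $c_1>0$ such that, for small $\ell$, Lemma~\ref{lem:escape}(a) applies whenever exposure occurs with $\lambda^0\ge-c_1\nu^2$.

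It remains to bound the fraction of parameters that are exposed by $\tau_{\Lambda_1}$ with $\lambda^0<-c_1\nu^2$. For such a parameter, $\lambda^0$ must have exceeded $-\Lambda_1$ at some earlier time in $I$. Otherwise $\lambda\le-\Lambda_1/2$ throughout, and~\eqref{eq:rho} would keep $\rho\le\sqrt\eps$.

Fix $\vartheta_2$. By the implicit function theorem, there is a Lipschitz function $\Phi$ on $I$, independent of $\vartheta_1$, such that $\lambda^0$ equals $\Phi-\vartheta_1$ times a factor in $[1/2,2]$. Let $\Phi^{\max}$ be the running maximum of $\Phi$ on $I$. For small $\ell$, at exposure we have
\[
|\Phi^{\max}-\vartheta_1|\le2\Lambda_1,\qquad\Phi^{\max}-\Phi\ge c_1\nu^2/8 .
\]
Whenever the second inequality holds, $\Phi^{\max}$ has kept its current value for slow time at least $c\nu^2$. Since $|I|\le C\ell$, there are at most $C\ell/\nu^2$ such values. The first inequality then confines $\vartheta_1$ to a set of measure at most $C\ell\Lambda_1/\nu^2\le C\ell^2$. This is a fraction $C\ell$ of its range, which is below $1/2$ for small $\ell$.
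\end{proof}

\begin{remark}
The radius $\rho_0$ is independent of $\eps$, so escape violates every fast constraint that confines $z$ to a smaller tube around the slow manifold. By dominated convergence, in each case there is also a fixed $\theta\in\Theta_0$ at which the probability of the event does not tend to zero. The obstruction comes from the uncertainty. Under Assumption~\ref{asm:backup}, a controller that knows $\theta$ can switch just before $t_\theta$ in open loop, and it is safe by~\eqref{eq:tikhonov} without any measurement.
\end{remark}

\begin{remark}\label{rem:monitor}
Suppose that the null run satisfies $\max_{t\le t^\dagger}|u^0-\bar u|=o(\sqrt\eps)$, as it does for the guard. Then $\lambda^0$ is within $o(\sqrt\eps)$ of an increasing function on $I$, so it cannot return from $D_2$ to $D_1$. The term~\eqref{eq:second} disappears, and (ii) holds as soon as $\alpha>\kappa(a)\beta^\star$. In this class, the constant $\kappa(a)$ of Theorem~\ref{thm:guard} is therefore optimal whenever $\beta$ can be taken arbitrarily close to $\beta^\star$.
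\end{remark}

\begin{remark}
These results also limit the estimation error bound assumed in~\cite{kk}. Let $a<2/3$ and take $D=0$ in~\eqref{eq:EG}. By Lemma~\ref{lem:probe}, all but a fraction $o(1)$ of the parameters in $\Theta_0$ produce the same data as $\theta^\dagger$ until $\lambda^0$ reaches zero. For these parameters, any guaranteed error bound is still at least $|\theta-\theta^\dagger|/2$ on arrival at the boundary.
\end{remark}

\section{Illustrative Example}
\label{sec:example}

Consider a slow state driven through a fast oscillatory mode whose damping decreases with the operating point:
\begin{align*}
\dot x&=z_1-x,\qquad\eps\dot z_1=z_2+d_1,\\
\eps\dot z_2&=\theta_2^2(u-z_1)+(x+u-\theta_1)z_2+z_2^3+d_2,
\end{align*}
with $\theta\in(1,2)^2$. This system is affine in $u$, as in~\cite{kk}. Its slow manifold is $\phi=(u,0)$, and its reduced-order model $\dot x=u-x$ contains no unknown parameter.

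\noindent{\em Safety constraints and control laws:}
Take $h_x=1-x$ and $h_z=\rho_1^2-|z-\phi|^2$, with $0<\rho_1<\rho_0$. The nominal law is a ramp $k_0=v_0\in(0,\overline U)$ from $(x,u)=(-v_0,0)$, and $T>1/2+1/v_0$. Take $v_p=\sigma$ and $k_1=-(\overline U-\sigma)$, with $0<\sigma<\overline U-v_0$, and take $\Omega=2$.

\noindent{\em Verification of assumptions:}
The fast Jacobian is Hurwitz exactly when $x+u<\theta_1$. Near the boundary, $\lambda=(x+u-\theta_1)/2$ and $\omega=\sqrt{\theta_2^2-\lambda^2}$, so Assumption~\ref{asm:hidden} holds. Both entries of $W$ are nonzero, so $b\ne0$. On the boundary, the frozen system has no quadratic terms, and the energy $\theta_2^2(z_1-u)^2+z_2^2$ has derivative $2z_2^4$. The crossing is therefore subcritical.

Along the ramp $u-x=v_0$, which gives
\[
\alpha=v_0,\qquad\beta=\frac{\overline U-\sigma-v_0}{2},\qquad\beta^\star=\frac{\overline U-v_0}{2}.
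\]
Along the backup trajectory $u-x\le v_0$, so $x+u$ decreases strictly. Whenever $x$ is increasing we have $x\le(x+u)/2\le\theta_1/2$, so $h_x>0$. Thus all four assumptions hold for every $\theta$.

\noindent{\em Results:}
For $a>1/2$, the guard can safely follow every ramp with $v_0<\overline U$ up to the unknown boundary. For $a<1/4$, no controller can do so for any $v_0>0$. For $1/4<a<1/2$, the guard with small $\sigma$ succeeds if
\[
\frac{v_0}{\overline U}<\frac{4a-1}{5-4a},
\]
and no controller succeeds if $v_0/\overline U>1/(4-4a)$. At $a=3/8$, these two values are $1/7$ and $2/5$. The first is the exact threshold for the controllers of Remark~\ref{rem:monitor}.

\section{Conclusion}
\label{sec:conclusion}
We determined the exponents of sensor accuracy that a rate-limited controller needs in order to operate safely up to a hidden subcritical Hopf boundary of the fast dynamics. Under the stated assumptions, $2/3$ is the threshold for detecting the boundary before crossing it, $1/2$ is the threshold for safety at every approach speed, and $1/4$ is the threshold for safety at some positive speed. One explicit guard attains these exponents, and the lower bounds hold for all causal randomized controllers.

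The lower bounds do not settle the three endpoint values of $a$. For $1/4<a<1/2$, the critical speed ratio among unrestricted controllers is located only between $\kappa(a)$ and $\kappa(a)+1$. We have not determined whether a deterministic controller can match the randomized guard for $a\le2/3$. Stochastic sensor errors, larger process disturbances, and repeated approaches to the boundary are also left open.

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.
\bibitem{taylor} A. J. Taylor and A. D. Ames, ``Adaptive safety with control barrier functions,'' in \emph{Proc. American Control Conf.}, 2020.
\bibitem{lopez} B. T. Lopez, J.-J. E. Slotine, and J. P. How, ``Robust adaptive control barrier functions: An adaptive and data-driven approach to safety,'' \emph{IEEE Control Syst. Lett.}, vol. 5, no. 3, 2021.
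\bibitem{das} E. Da\c{s}, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, ``Robust adaptive backup control barrier functions,'' arXiv:2607.20842, 2026.
\bibitem{dcn} S. Di Gregorio, G. Carnevale, and G. Notarstefano, ``Singular perturbations for control systems safety,'' arXiv:2611.01266, 2026.
\bibitem{kk} P. Krishnamurthy and F. Khorrami, ``Adaptive control barrier functions for nonlinear singularly perturbed systems,'' arXiv:2611.34866, 2026.
\bibitem{neishtadt} A. I. Neishtadt, ``Persistence of stability loss for dynamical bifurcations I,'' \emph{Differential Equations}, vol. 23, 1987.
\bibitem{ber} S. M. Baer, T. Erneux, and J. Rinzel, ``The slow passage through a Hopf bifurcation: Delay, memory effects, and resonance,'' \emph{SIAM J. Appl. Math.}, vol. 49, no. 1, 1989.
\bibitem{bg} N. Berglund and B. Gentz, \emph{Noise-Induced Phenomena in Slow-Fast Dynamical Systems}. Springer, 2006.
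\bibitem{berglund} N. Berglund, ``Control of dynamic Hopf bifurcations,'' \emph{Nonlinearity}, vol. 13, 2000.
\bibitem{ka} T. Kim and E. H. Abed, ``Closed-loop monitoring systems for detecting impending instability,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 47, no. 10, 2000.
\bibitem{wm} Y. Wang and R. M. Murray, ``Bifurcation control of rotating stall with actuator magnitude and rate limits: Part I,'' \emph{Automatica}, vol. 38, no. 4, 2002.
\bibitem{rks} P. Ritchie, \"O. Karabacak, and J. Sieber, ``Inverse-square law between time and amplitude for crossing tipping thresholds,'' \emph{Proc. R. Soc. A}, vol. 475, 2019.
\bibitem{bh} C. Boettiger and A. Hastings, ``Quantifying limits to detection of early warning for critical transitions,'' \emph{J. R. Soc. Interface}, vol. 9, 2012.
\bibitem{ps} I. Pavithran and R. I. Sujith, ``Effect of rate of change of parameter on early warning signals for critical transitions,'' arXiv:2101.11811, 2021.
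\bibitem{sal} V. Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{kuz} Y. A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd ed. Springer, 2004.
\bibitem{fb} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, no. 12, 1986.
\bibitem{erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\end{thebibliography}

\end{document}
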